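# The precision needed to realize a weight set decomposition, with a polynomial grid for simplicial 3-polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much numerical precision is forced by the combinatorial type of a weight set decomposition. For three objectives, every type with $v$ components has a realization in which all components and all edges have size at least $v^{-O(1)}$. If the type is nondegenerate, the images can be chosen as integer vectors with entries at most $v^{O(1)}$. The same construction realizes every simplicial 3-polytope with $n$ vertices on an integer grid of side length $O(n^{150})$. To our knowledge, all previous bounds for this class were at least exponential. The proof chooses the stresses of a Tutte embedding along a balanced hierarchy of tripods and estimates areas by counting spanning forests. For four objectives, both statements on decompositions fail: some types force exponentially small components, and some nondegenerate types force exponentially large integer images.

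**Keywords** Multiobjective optimization · Weight set decomposition · Steinitz's theorem · Grid embedding

## 1 Introduction

The *weight set decomposition* of a multiobjective problem assigns to each extreme supported nondominated image the set of weights for which it solves the weighted sum problem. It carries two kinds of information. The combinatorial part tells which of these *components* meet. The metric part tells how large they are, and hence how accurately one must compute in order to see them.

Halffmann, Dietz, Przybylski, and Ruzika [11] encounter both parts. Their running time analysis for three objectives rests on the planarity of the adjacency graph of the components. In their experiments, they attribute differing numbers of images and one failed run to numerical precision, and they regard this difficulty as inherent in the task. They also call for a closer study of the weight set and for an extension to more objectives.

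This raises the question whether the adjacency structure alone can force tiny components or huge objective values. For two objectives it cannot, since the components are intervals and may be given equal lengths. We show that the answer is still no for three objectives, up to a polynomial and, in the case of integer values, for nondegenerate decompositions. For four objectives the answer is yes.

### 1.1 Related work

Basic properties of the components are due to Przybylski, Gandibleux, and Ehrgott [15], and an output-sensitive algorithm was given by Bökler and Mutzel [1]. By geometric duality [12], a decomposition with three objectives corresponds to a 3-polytope with a distinguished triangular facet. Our question therefore leads to the *quantitative Steinitz problem*: how large must the integer coordinates of a 3-polytope with $n$ vertices and prescribed combinatorial type be?

Onn and Sturmfels [13] obtain the bound $2^{O(n^3\log n)}$. Richter-Gebert [17] improves it to $2^{O(n^2)}$, and to $2^{O(n)}$ if there is a triangular facet. Ribó Mor, Rote, and Schulz [16] reach $2^{O(n)}$ in general. Whether a polynomial suffices has been a long-standing question, even for simplicial polytopes.

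Demaine and Schulz [4] prove a polynomial bound for stacked polytopes, by balancing, lifting, and rounding. Pak and Wilson [14] make two of the three coordinates polynomial for all simplicial polytopes. Schulz [19] finds real realizations with well-separated vertices, which does not bound the distances between vertices and facet planes.

We use several known tools: the equilibrium drawings of Tutte [21] and their Maxwell liftings, Schnyder woods [6,7,18], and forest expansions of determinants [2,8]. Recursive partitions into tripods appear in Dujmović et al. [5]. Chambers et al. [3] draw plane graphs by recursively straightening paths.

### 1.2 Our contribution

For three objectives, we prove that every type of decomposition has a realization whose components, edges, and nonzero optimality gaps at vertices are at least inverse polynomial. Nondegenerate types have realizations with polynomially bounded integer images (Theorem 4.3).

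For polytopes, we obtain a polynomial grid in the simplicial case. We also show that every 3-polytope has a real realization in which all nonzero distances between vertices and facet planes are at least an inverse polynomial fraction of the diameter (Theorem 4.4). We do not obtain small integer coordinates for nonsimplicial polytopes. For four objectives, we prove exponential lower bounds (Theorem 4.6).

The main new ingredient is Lemma 3.6. It allows the stresses to drop by only a constant factor from one level of a hierarchy to the next, at the price of a constant factor in area per level.

Section 2 collects definitions and known results. Section 3 develops the hierarchy and the stresses, Sect. 4 proves the main results, and Sect. 5 lists open questions.

## 2 Preliminaries

Consider a mixed-integer linear minimization problem with $p$ objectives and a nonempty bounded feasible set. Let $Y\subset\mathbb R^p$ be its finite set of extreme supported nondominated images. We write

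$$\Lambda=\Big\{\lambda\in\mathbb R^p_{\geq 0}:\sum_i\lambda_i=1\Big\},\qquad \varphi(\lambda)=\min_{y\in Y}\lambda^\top y,\qquad \Lambda(y)=\{\lambda\in\Lambda:\lambda^\top y=\varphi(\lambda)\}.$$

The components $\Lambda(y)$ are polytopes of dimension $p-1$ that subdivide $\Lambda$ face to face [15]. Every finite set is the image set of a binary program with the single constraint $\sum_j x_j=1$. Hence, it suffices to construct sets of images.

**Definition 2.1** A *vertex* of the decomposition is an extreme point of a component. A *side* of $\Lambda$ is a set $\{\lambda\in\Lambda:\lambda_i=0\}$.

1. The *type* of the decomposition records which vertices lie in which components and sides, up to renaming vertices and components.
2. The type is *nondegenerate* if every vertex lies in exactly $p$ of the components and sides. This is the case for generic images.
3. For $Y\subset[0,1]^p$, the *margin* is the smallest nonzero number among $\lambda^\top y-\varphi(\lambda)$ and $\lambda_i$, over all vertices $\lambda$, all $y\in Y$, and all $i$.

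The vectors $(y,1)$, $y\in Y$, and $(e_i,0)$, $i=1,\dots,p$, generate the extreme rays of a cone over a $p$-polytope $\mathcal P(Y)$. The vectors $(e_i,0)$ span a simplex facet. The other facets have the inner normals $(\lambda,-\varphi(\lambda))$, where $\lambda$ is a vertex of the decomposition, compare [12]. Thus, the type of the decomposition is the combinatorial type of $\mathcal P(Y)$ with its distinguished facet. It is nondegenerate if and only if $\mathcal P(Y)$ is simplicial.

**Lemma 2.2** *Let $p=3$ and let the margin be $\mu$. In the $\ell_1$-norm, distinct vertices have distance at least $\mu$, and every component contains a disc of radius $\mu/3$.*

**Proof** For vertices $\lambda\ne\lambda'$, some side or component contains $\lambda$ but not $\lambda'$. For a side, the first claim is immediate. For a component $\Lambda(y)$, let $y'$ be optimal at $\lambda'$. Then $(\lambda'-\lambda)^\top(y-y')\ge\mu$ and $\|y-y'\|_\infty\le1$.

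A side or another component contains at most two extreme points of $\Lambda(y)$. At the mean of all extreme points of $\Lambda(y)$, every coordinate is therefore at least $\mu/3$, and every other image is worse than $y$ by at least $\mu/3$. This gives the second claim. $\square$

**Lemma 2.3** *Let vectors in $[0,1]^4$ generate the extreme rays of a cone over a simplicial 3-polytope. Suppose that the three generators of any facet, together with any further generator, have determinant at least $\eta$ in absolute value. If every entry is changed by at most $\eta/100$ within $[0,1]$, the combinatorial type is preserved.*

**Proof** Each determinant changes by at most $24\cdot4\eta/100<\eta$. So every old facet remains a facet with exactly three generators. The old facets are closed under adjacency, and the facets of a polytope are connected under adjacency. Hence, there are no others. $\square$

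Until the end of Sect. 4.1, $G$ is a 3-connected plane graph with $n\ge4$ vertices whose outer face is a triangle. Its corners $r_1,r_2,r_3$ are the *roots*. All other vertices and faces, and all edges not on the outer triangle, are *inner*. The letters $i,j,k$ denote the numbers $1,2,3$ in some order.

**Proposition 2.4** (Schnyder [18], Felsner [6,7]) *At every inner vertex $x$, one can select three distinct outgoing edges $o_1(x),o_2(x),o_3(x)$ such that:*

1. *Every inner edge is selected at one or both of its endpoints.*
2. *Following the edges $o_i$ from $x$ yields a path $P_i(x)$ to $r_i$, and the three paths share only $x$. We denote by $S_i(x)$ the closed disc bounded by $P_j(x)$, $P_k(x)$, and $r_jr_k$.*
3. *An edge $o_i(u)$ that ends at an inner vertex $x$ lies in $S_i(x)$.*
4. *If an inner vertex $u$ lies in $S_i(x)$, then $S_i(u)\subseteq S_i(x)$. The inclusion is strict if $u$ lies in the interior of $S_i(x)$.*

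Let $s_i(x)$ be the number of faces in $S_i(x)$. For roots, let $s_i(r_i)$ be the number of inner faces and $s_j(r_i)=0$. By property 4, $s_j$ and $s_k$ do not increase along a path $P_i(x)$. Moreover, $s_i$ increases strictly, because $s_1+s_2+s_3$ is constant and an inner vertex is the only common point of its three discs.

Let $\Delta$ be the triangle with corners $(1,0),(0,1),(0,0)$. We identify its points with their barycentric coordinates in $\mathbb R^3$.

**Proposition 2.5** (Tutte, Maxwell; see [17,21]) *Given stresses $c_e>0$ on the inner edges, there is a unique map $h$ with $h(r_i)=e_i$ and $\sum_{u\sim x}c_{xu}(h(x)-h(u))=0$ at all inner vertices $x$. It is a plane straight-line drawing of $G$ in $\Delta$ with convex faces.*

*Further, there is a concave function $g$ on $\Delta$ that vanishes on the boundary and equals an affine function $a_f$ on each inner face $f$. Across an inner edge $e$ of Euclidean length $|e|$, its gradient jumps by a vector of length $c_e|e|$. The set between $\Delta$ and the graph of $g$ is a polytope with graph $G$.*

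## 3 Foundations

Our aim is to find stresses within a polynomial range for which no part of the drawing $h$ is too small.

### 3.1 Tripod hierarchy

**Lemma 3.1** *Let $x$ be an inner vertex.*

1. *No edge joins two nonconsecutive vertices of $P_i(x)$.*
2. *Three vertices $x_1,x_2,x_3\ne x$ on $P_1(x),P_2(x),P_3(x)$, respectively, do not lie on a common path $P_i(u)$.*
3. *If one of the paths $P_1(u),P_2(u),P_3(u)$ starts in the interior of $S_i(x)$ and leaves this interior, it never returns to it.*

**Proof** 1. It suffices to consider an edge $xu$ with $u\in P_i(x)$. If it is selected at $x$, it equals $o_i(x)$, as the three paths from $x$ are disjoint. Otherwise, it is selected at $u$, and it is not $o_i(u)$. Say it is $o_j(u)$. Proposition 2.4(4), applied twice, gives $S_k(u)=S_k(x)$. Hence, $xu$ lies on the boundary of $S_k(x)$ and is selected at $x$, a contradiction.

2\. We have $s_j(x_j)>s_j(x)\ge s_j(x_k)$ and $s_k(x_k)>s_k(x)\ge s_k(x_j)$. This is impossible on a path along which neither $s_j$ nor $s_k$ increases.

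3\. Let $z$ be an inner vertex of $G$ on $P_j(x)$. Then $S_k(z)\subseteq S_k(x)$, so $S_k(z)$ avoids the interior of $S_i(x)$. The disc $S_k(z)$ contains $o_i(z)$ and all edges $o_k(\cdot)$ ending at $z$. The same holds with $j$ and $k$ exchanged.

Consequently, a path $P_i(u)$ cannot enter the interior of $S_i(x)$. A path $P_k(u)$, which avoids $r_j$, can leave this interior only at a vertex of $P_k(x)$, and it then follows $P_k(x)$. The case of $P_j(u)$ is symmetric. $\square$

We define a ternary tree of *regions*, which are closed discs bounded by cycles of $G$. The region of depth zero is the outer triangle. A region without interior vertices is a leaf.

Let $R$ have $N\ge1$ interior vertices. For each $i$, mark $\lceil N/3\rceil-1$ of them with the largest values of $s_i$. Some vertex $x$ remains unmarked. Follow each path $P_i(x)$ until it first meets the boundary $\partial R$. The resulting paths are the *legs* of the *tripod* $T(R)$ with *center* $x$. Their last vertices are its *feet*, and all its other vertices are its *own vertices*. The tripod cuts $R$ into its three children.

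**Proposition 3.2** *All regions have depth at most $D:=\lfloor\log_{3/2}n\rfloor+1$.*

**Proof** We show by induction that a path $P_i(u)$ that starts in the interior of a region and leaves it never returns. This is clear at depth zero. If it holds for $R$, then the three paths from the center $x$ meet the interior of $R$ only in the legs. Hence, the interiors of the children are the sets $\operatorname{int}R\cap\operatorname{int}S_i(x)$. They inherit the property by Lemma 3.1(3).

Every interior vertex $u$ of the $i$th child satisfies $s_i(u)<s_i(x)$. By the choice of $x$, there are at most $2N/3$ such vertices. The bound on the depth follows. $\square$

### 3.2 An auxiliary drawing

We define a drawing $q$ from the top of the hierarchy downwards. The roots are placed at the corners of $\Delta$. The center of each tripod is placed at the centroid of its feet, and each leg is drawn as a segment with equally spaced vertices.

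**Lemma 3.3** *The map $q$ is a plane drawing of $G$. All regions and inner faces are convex polygons with nonempty interior, possibly with several vertices along one side.*

**Proof** We show inductively that each region is such a polygon, and that each of its sides is an outer edge or a subpath of a leg. By Lemma 3.1(2), the three feet of $T(R)$ are not on a common side of $R$, so they are not collinear. The segments from their centroid cut $R$ into three convex polygons. These have angles smaller than $\pi$ at the center and at the feet, which completes the induction.

The remaining edges are noncrossing chords of leaves. By Lemma 3.1(1), none of them joins two vertices on a common side. $\square$

We triangulate every inner face in the drawing $q$, using all its vertices and only triangles of positive area. Let $G^+$ be the resulting triangulation. The added diagonals will carry no stress.

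A *state* of a tripod is a choice of two *cut edges* on two different legs. After their removal, each own vertex is connected to exactly one foot.

**Lemma 3.4** *Given a tripod and three vertices that are not collinear in $q$, there is a state such that they remain noncollinear when each own vertex among them is replaced by its foot.*

**Proof** For one leg after the other, choose a uniformly random edge and move each vertex of the leg to the end of the leg on its side of this edge. Then move everything located at the center to a uniformly random foot. The overall result is the replacement belonging to some state.

In each of the first three moves, all displacements are parallel to the leg and have mean zero. In the last move, all displaced points receive the same displacement, which also has mean zero. In both situations, the signed area of the three points is an affine function of the displacements. So its expectation is preserved, and it is nonzero for some outcome. $\square$

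### 3.3 Areas and spanning forests

A *rooted forest* is a spanning forest of $G$ with three trees, each containing one root. Its *value* is the product of its stresses. It colors each vertex by the root of its tree. A triangle is *rainbow* if its vertices have three different colors. The next identity is a planar instance of known determinant expansions [2,8].

**Lemma 3.5** *Choose a rooted forest with probability proportional to its value. Every inner triangle $\tau$ of $G^+$ satisfies*

$$A(\tau):=\frac{\operatorname{area}h(\tau)}{\operatorname{area}\Delta}=\Pr[\tau\text{ is rainbow}].$$

**Proof** Let $L$ be the Laplacian of the stresses, and let $M$ arise from $L$ by replacing the rows of the roots by the corresponding unit rows. Then $h_i(x)=(M^{-1})_{x,r_i}$. By the matrix-tree theorem, $\det M$ is the total value of all rooted forests.

By Jacobi's formula for complementary minors, $A(\tau)\det M$ equals, up to sign, the minor of $L$ without the rows of the roots and the columns of $\tau$. By the all minors matrix-tree theorem [2], this minor is a signed sum of the values of the rooted forests in which $\tau$ is rainbow. Hence, $A(\tau)\le\Pr[\tau\text{ is rainbow}]$.

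A forest has at most one rainbow inner triangle. Otherwise, insert a new vertex into each of two such triangles and into the outer face, and join it to the three corners. Contracting the three trees would give a planar $K_{3,3}$. So the probabilities sum to at most one, while the numbers $A(\tau)$ sum to one. Thus, equality holds for every $\tau$. $\square$

### 3.4 Choice of the stresses

Let $Q$ be a leg of $T(R)$. We assign *lengths* $w(e)$ of total sum one to its edges such that:

- **(L1)** Every edge has length at least $1/(2n)$.
- **(L2)** If a descendant $R'$ lies $b\ge1$ levels below $R$ and $\partial R'$ contains an edge of $Q$, then the edges of $Q$ on $\partial R'$ have total length at least $6^{-b}/2$.

This is possible, since (L1) consumes at most $1/2$ and (L2) at most $\sum_{b\ge1}3^b6^{-b}/2=1/2$. The stresses are

$$c_e=\begin{cases}21^{-d}/w(e)&\text{if }e\text{ lies on the tripod of a region of depth }d,\\ \varepsilon:=21^{-D}/(100n)&\text{for all other inner edges of }G.\end{cases}\tag{1}$$

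They lie in $[\varepsilon,2n]$, and $\varepsilon=\Omega(n^{-9})$.

Let $Z(R)$ be the principal minor of $L$ indexed by the interior vertices of $R$, with $Z(R)=1$ for leaves. It is the total value of the forests that connect each interior vertex of $R$ to exactly one vertex of $\partial R$. Let $L_T$ be the Laplacian of a tripod $T$ alone, restricted to its own vertices. Then $\det L_T$ is the total value of the forests given by the states of $T$.

**Lemma 3.6** *If $R$ has the tripod $T$ and the children $R',R'',R'''$, then*

$$Z(R)\le3\,\det L_T\;Z(R')\,Z(R'')\,Z(R''').$$

**Proof** Let $d$ be the depth of $R$. Eliminating the interior vertices of the children by a Schur complement gives

$$Z(R)=\det(L_T+B)\,Z(R')\,Z(R'')\,Z(R''').$$

Here, $B$ is positive semidefinite. For a vector $\psi$ on the own vertices of $T$, the number $\psi^\top B\psi$ is the minimum of the energy $\sum_{xu\notin T}c_{xu}(\psi_x-\psi_u)^2$ over all extensions of $\psi$ that vanish outside the interior of $R$.

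We bound $B$ by one particular extension. Process the tripods below $T$ from top to bottom. Give each center the mean of the values at its feet, and interpolate along each leg linearly with respect to $w$. A leg at depth $d+b$ then contributes $21^{-d-b}$ times the squared difference of its end values. Every value has the form $\alpha^\top\psi$, where $\alpha\ge0$ and $\|\alpha\|_1\le1$.

The positive definite matrix $\Gamma=L_T^{-1}$ has nonnegative entries. Its diagonal entries are effective resistances to the set of feet. These are at most $21^d$, the resistance of one leg. Hence, all entries lie in $[0,21^d]$, and $(\alpha-\beta)^\top\Gamma(\alpha-\beta)\le2\cdot21^d$ for any two vectors $\alpha,\beta$ as above.

There are at most $3^{b+1}$ legs at depth $d+b$ in $R$, and at most $3n$ edges of stress $\varepsilon$. Therefore,

$$\operatorname{tr}(\Gamma B)\le2\cdot21^d\Big(\sum_{b\ge1}3^{b+1}21^{-d-b}+3n\varepsilon\Big)\le1.06.$$

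The eigenvalues of $\Gamma B$ are nonnegative, so $\det(I+\Gamma B)\le e^{1.06}<3$. $\square$

## 4 Realization

### 4.1 Presentation of the construction and correctness

The construction computes the hierarchy, the stresses (1), and the drawing $h$ with its lifting $g$. The central estimate is the following.

**Theorem 4.1** (Area Theorem) *With the stresses (1), every inner triangle $\tau$ of $G^+$ satisfies*

$$A(\tau)\ge\delta:=6^{-7D}(2n)^{-3}=\Omega(n^{-34}).$$

**Proof** Let $R_0\supset\dots\supset R_\ell$ be the regions containing $\tau$, where $R_\ell$ is a leaf, and let $T_m=T(R_m)$ for $m<\ell$. States of $T_0,\dots,T_{\ell-1}$ connect every vertex of these tripods to one root. In particular, they color the vertices of $\tau$, which lie on $\partial R_\ell$.

Choose the states independently, with probabilities proportional to their values. By (1), the state with cut edges $e,e'$ has probability $w(e)w(e')/3$. Let $\rho$ be the probability that $\tau$ is rainbow in this experiment. We proceed in three claims.

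**Claim 1:** *$A(\tau)\ge3^{-\ell}\rho$.*

Combine the states with arbitrary forests counted by $Z(R')$, for the siblings $R'$ of $R_1,\dots,R_\ell$. This yields distinct rooted forests of $G$. Those in which $\tau$ is rainbow have total value $\rho\,\Pi$, where

$$\Pi=\prod_{m<\ell}\det L_{T_m}\prod_{R'}Z(R').$$

Applying Lemma 3.6 to $R_0,\dots,R_{\ell-1}$ gives $Z(R_0)\le3^\ell\Pi$. The claim follows from Lemma 3.5.

**Claim 2:** *For any states, each cycle $\partial R_m$ has at most three edges whose endpoints differ in color.*

The states of $T_0,\dots,T_{m-1}$ define three disjoint trees that cover the vertices of $\partial R_m$ and avoid the interior of $R_m$. Any two of them, together with the outer edge between their roots, form a connected set disjoint from the third. By the Jordan curve theorem, two such sets cannot alternate along $\partial R_m$. So each color occupies a single arc.

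**Claim 3:** *$\rho\ge3^{-\ell}\,12^{-2\ell}\,6^{-3\ell}(2n)^{-3}$.*

Start with the vertices of $\tau$ and apply Lemma 3.4 to $T_{\ell-1},\dots,T_0$ in turn. We arrive at three noncollinear vertices of $\partial R_0$, that is, at the three roots. So there are states that make $\tau$ rainbow, and we fix them.

For each cut edge $e$, say on the leg $Q$ of $T_m$, we define a subpath $I(e)\subseteq Q$ containing $e$. If the endpoints of $e$ have the same color, or if $e$ is not on $\partial R_{m+1}$, let $I(e)=Q$. Otherwise, call $e$ *critical*. In this case, let $b=b(e)\ge1$ be maximal such that $e$ lies on $\partial R_{m+1},\dots,\partial R_{m+b}$.

- If $m+b=\ell$, let $I(e)=\{e\}$. Its length is at least $1/(2n)$ by (L1).
- If $m+b<\ell$, then $e$ lies on the boundary of a sibling $R'$ of $R_{m+b+1}$. Let $I(e)=Q\cap\partial R'$. This is a path by Lemma 3.3, and its length is at least $6^{-b}/12$ by (L2).

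Now replace every cut edge $e$ by an arbitrary edge of $I(e)$. Call a vertex *relevant* if it is a foot of one of $T_0,\dots,T_{\ell-1}$ or a vertex of $\tau$. We show by induction on $m$ that the relevant own vertices of $T_m$ keep their colors.

The feet of $T_m$ keep their colors by induction, and hence so does its center. A leg that had only one color is thus unaffected. On any other leg $Q$, only interior vertices $z$ of the path $I(e)$ can change color. Such a vertex is interior to $R_m$, so it is not a foot of $T_0,\dots,T_m$. All other relevant vertices lie in $R_{m+1}$.

If $e$ is not on $\partial R_{m+1}$, then $z\notin R_{m+1}$. If $I(e)=Q\cap\partial R'$, then $R'$ contains a neighborhood of $z$ relative to $R_{m+1}$. But $\tau$ and the tripods $T_{m+1},\dots,T_{\ell-1}$ avoid the interior of $R'$. In both cases, $z$ is not relevant. This completes the induction.

Thus, $\tau$ stays rainbow, and $\rho\ge3^{-\ell}\prod_ew(I(e))$. There are at most $2\ell$ critical edges. By Claim 2, at most three of them lie on $\partial R_\ell$, and $\sum_eb(e)\le3\ell$. This proves Claim 3.

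Claims 1 and 3 give the theorem, since $\ell\le D$ and $9\cdot12^2\cdot6^3=6^7$. $\square$

Next, we pass from areas to the lifting. For a vertex $u$ and an inner face $f$, write $g_u=g(h(u))$ and $\sigma(f,u)=a_f(h(u))-g_u$. Set

$$\sigma_0=\varepsilon\delta^3/30,\qquad\gamma=\delta\sigma_0/2=\Omega(n^{-145}).$$

**Lemma 4.2** *We have $0\le g\le a_f\le4n^2$ on $\Delta$. Further, $\sigma(f,u)\ge\sigma_0$ if $u$ is not a vertex of $f$, and $g_u\ge\gamma$ if $u$ is inner.*

**Proof** Concavity gives $0\le g\le a_f$. The functions of adjacent faces differ by at most $c_e\le2n$ on $\Delta$, and there are fewer than $2n$ faces. At each root, one of these functions vanishes. This gives the upper bound.

By Theorem 4.1, every inner triangle of $G^+$ has sides and heights at least $\delta/2$ and inradius at least $\delta/5$. So the triangles at $u$ cover all points of $\Delta$ within distance $\delta/2$ of $h(u)$. If $u$ is not a vertex of $f$, then $h(u)$ has distance at least $\delta/2$ from $f$.

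Consider the segment from the incenter of a triangle in $f$ to $h(u)$. It leaves $f$ through an edge $e$. By similarity, $h(u)$ lies beyond the line of $e$, at distance at least $(\delta/5)(\delta/2)/\sqrt2\ge\delta^2/15$. In particular, $e$ is inner. If $f'$ is the other face at $e$, then

$$\sigma(f,u)\ge(a_f-a_{f'})(h(u))\ge c_e\,|e|\,\delta^2/15\ge\sigma_0.$$

Finally, let $u$ be an inner vertex of $G$ on a face $f$. Some root $r_i$ is not on $f$, and $h_i(u)\ge\delta/2$. Hence, $g_u=a_f(h(u))\ge h_i(u)\,\sigma(f,r_i)\ge\gamma$. $\square$

The vectors $\xi_u=(h(u),g_u)\in\mathbb R^4$ generate the cone over the lifted polytope. If $G$ is a triangulation, $f=x_1x_2x_3$ is a face, and $u$ is another vertex, then

$$|\det(\xi_{x_1},\xi_{x_2},\xi_{x_3},\xi_u)|\ge\gamma.\tag{2}$$

Indeed, the left side equals $A(f)\sigma(f,u)$ for an inner face and $g_u$ for the outer face.

**Theorem 4.3** *There is an absolute constant $C$ such that every type of weight set decomposition with three objectives and $v\ge2$ components has the following properties.*

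1. *It is realized by $v$ images in $[0,1]^3$ with margin at least $v^{-C}$.*
2. *If it is nondegenerate, it is realized by $v$ images in $\{0,1,\dots,v^C\}^3$.*

**Proof** Let $Y$ have the given type. Let $G$ be the graph of $\mathcal P(Y)$, with the distinguished facet as its outer face, so that $n=v+3$. For every inner vertex $u$, define

$$y^u=\gamma\,h(u)/g_u\in[0,1]^3.$$

The vectors $(y^u,1)$ and $(e_i,0)$ arise from the vectors $\xi_u$ by multiplying the first three coordinates by $\gamma$ and then rescaling each vector by a factor of at least $1/(4n^2)$. Hence, the images $y^u$ realize the given type.

Write $a_f$ as a linear form in barycentric coordinates, with coefficient vector $a^f=(\sigma(f,r_i))_{i=1}^3$. The vertices of the decomposition are $\lambda^f=a^f/\|a^f\|_1$, where $\|a^f\|_1\le12n^2$. We have

$$(\lambda^f)^\top y^u-\varphi(\lambda^f)=\frac{\gamma\,\sigma(f,u)}{g_u\|a^f\|_1},\qquad\lambda^f_i=\frac{\sigma(f,r_i)}{\|a^f\|_1}.$$

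By Lemma 4.2, the margin is at least $\gamma\sigma_0/(48n^4)=n^{-O(1)}$. This proves the first statement.

In the nondegenerate case, (2) shows that the vectors $(y^u,1)$ and $(e_i,0)$ satisfy Lemma 2.3 with $\eta=\gamma^4/(4n^2)^4$. Let $U=\lceil100/\eta\rceil$, round the entries of the images to multiples of $1/U$, and multiply the images by $U$. The type is preserved and $U=n^{O(1)}$. $\square$

By Lemma 2.2, the first statement also bounds the sizes of all components and edges from below.

**Theorem 4.4**

1. *Every simplicial 3-polytope with $n$ vertices is combinatorially equivalent to a convex polytope with vertices in $\{0,\dots,U\}^3$, where $U=O(n^{150})$.*
2. *Every 3-polytope with $n$ vertices has a real realization of diameter at most one in which each vertex has distance at least $n^{-O(1)}$ from the plane of each facet not containing it.*

**Proof** 1. Choose any facet as the outer face. By (2), the vectors $(h_1(u),h_2(u),g_u/(4n^2),1)$ satisfy Lemma 2.3 with $\eta=\gamma/(4n^2)=\Omega(n^{-147})$. Round their first three entries to multiples of $1/U$, where $U=\lceil100/\eta\rceil$, and scale by $U$.

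2\. If there is a triangular facet, use the lifted polytope. Its diameter and the slopes of its facets are $O(n^2)$, so the statement follows from Lemma 4.2 after scaling.

Otherwise, Euler's formula shows that the dual polytope has a triangular facet and fewer than $2n$ vertices. Realize the dual with diameter at most one and distances at least $\kappa=n^{-O(1)}$. The mean of its vertices has distance between $\kappa/(2n)$ and $1$ from every facet plane. The polar about this point has diameter at most $4n/\kappa$ and distances at least $\kappa$. It remains to rescale. $\square$

### 4.2 An example with four objectives

In dimension four, a single polytope with eight vertices already forces a loss of volume. It is a sewn polytope in the sense of Shemer [20]. The simplicial 4-polytopes with eight vertices were enumerated by Grünbaum and Sreedharan [10].

Let $x_1,\dots,x_7$ be the vertices of a cyclic 4-polytope. Its 14 facets are the unions of two disjoint pairs of cyclically consecutive indices. For small $t>0$, add the point

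$$x_8=x_5-t(x_6-x_5)+t^2(x_7-x_5)-t^3(x_4-x_5)+t^4(x_1-x_5).$$

It lies beyond the facets $1245$, $2345$, $1457$, $1567$ and strictly beneath all others. By the beneath-beyond theorem [9], the resulting polytope $\mathcal Q$ is simplicial and has 20 facets. These include

$$1234,\quad5678,\quad1237,\quad1347,\quad1568,\quad1248,\quad2348,\quad4567,\quad1478.$$

**Lemma 4.5** *There is a constant $\theta<1$ with the following property. In every triangulation of a tetrahedron $1234$ whose cells correspond to the other 19 facets of $\mathcal Q$, the cell $5678$ has relative volume at most $\theta$.*

**Proof** Suppose not, and fix the outer tetrahedron by an affine map. Along a sequence of triangulations, the relative volume of $5678$ tends to one. By compactness, we may assume that the vertices $5,6,7,8$ converge to the corners $1,2,3,4$ in some order. The volumes of all other cells tend to zero.

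If $7$ tends to $4$, $2$, or $1$, then the cell $1237$, $1347$, or $1568$, respectively, tends to the whole tetrahedron. So $7$ tends to $3$. If $8$ tends to $3$, $1$, or $4$, the same happens for $1248$, $2348$, or $4567$. So $8$ tends to $2$. But then $1478$ tends to the whole tetrahedron, a contradiction. $\square$

**Theorem 4.6** *For four objectives and every $m\ge1$, the following holds.*

1. *There is a type with $18m+1$ components such that every realization has a component of relative volume at most $\theta^m$.*
2. *There is a nondegenerate type with $4m$ components such that every realization by images in $\{0,\dots,U\}^4$ satisfies $4U+4\ge\theta^{-m/4}$.*

**Proof** Take $m$ copies of $\mathcal Q$ and glue the facet $5678$ of each copy to the facet $1234$ of the next. Connected sums along simplex facets can be made convex by projective transformations [17]. We obtain a simplicial polytope $\mathcal Q_m$ with $4m+4$ vertices and $18m+2$ facets. Let $\mathcal D$ be its Schlegel diagram based at the facet $1234$ of the first copy.

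Consider any triangulation of a tetrahedron that is isomorphic to $\mathcal D$. The four triangles of each gluing facet bound a tetrahedron, which is the union of the cells from the later copies. Applying Lemma 4.5 to each copy shows that the innermost cell has relative volume at most $\theta^m$.

1\. Identify the outer tetrahedron of $\mathcal D$ with $\Lambda$. Schlegel diagrams are regular subdivisions [22], so the cells are the domains of linearity of a function $\min_y\lambda^\top y$. Thus, $\mathcal D$ is a weight set decomposition. Every decomposition of the same type is a triangulation isomorphic to $\mathcal D$, and the statement follows.

2\. Transform the cone over $\mathcal Q_m$ linearly so that the base facet is generated by the vectors $(e_i,0)$ and the other rays by vectors $(y,1)$. This gives a nondegenerate type with $4m$ components.

Let $Y\subseteq\{0,\dots,U\}^4$ realize this type. All facets of $\operatorname{conv}Y+\mathbb R^4_{\ge0}$ are visible from the point $-\mathbf 1$. Radial projection from this point therefore yields a triangulation isomorphic to $\mathcal D$, with the vertices $e_i$ and $(y+\mathbf1)/\|y+\mathbf1\|_1$. If $y^1,\dots,y^4$ belong to the innermost cell, then

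$$\theta^m\ge\frac{|\det(y^1+\mathbf1,\dots,y^4+\mathbf1)|}{\|y^1+\mathbf1\|_1\cdots\|y^4+\mathbf1\|_1}\ge(4U+4)^{-4},$$

because the determinant is a nonzero integer. $\square$

### 4.3 Comparison with the literature

The constructions in [16,17] make an equilibrium drawing integral by clearing denominators. The common denominator counts spanning forests and is exponential. We allow this number to be large and bound only the share of the forests that belongs to each triangle. The resulting realization is robust enough to be rounded.

Rounding does not preserve the coplanarity of four vertices. For this reason, our integer bounds require nondegeneracy, whereas the exponential bound of [16] covers all 3-polytopes. For stacked polytopes, the exponents in [4] are much smaller than ours, which we have not optimized.

Theorem 4.3 concerns types and not individual instances. A given triobjective problem may still have minute components, as observed in [11]. The theorem shows that superpolynomially small components are then caused by the particular objective values and not by the adjacency structure.

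## 5 Conclusion

With three objectives, every type of weight set decomposition can be realized with an inverse polynomial margin. For nondegenerate types, $O(\log v)$ bits per objective value suffice. With four objectives, nondegenerate types can require $\Omega(v)$ bits for integer images. Planarity, which bounds the number of edges in the analysis of [11], thus also bounds the precision that a type can demand. The same argument gives a polynomial answer to the quantitative Steinitz problem for simplicial polytopes.

Two questions remain open. The first is whether degenerate triobjective types, and nonsimplicial 3-polytopes, admit integer realizations of polynomial size. By Theorem 4.4(2), a counterexample cannot rest on forcing a vertex superpolynomially close to a facet plane. The second is the smallest possible exponent in Theorems 4.3 and 4.4.
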